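# Semi-parametric Maximum Likelihood Estimation and Optimal Rates for Count Multiplicative Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count multiplicative error models (CMEMs) have so far been fitted through their conditional moments, and it has been an open question whether maximum likelihood (ML) estimation is possible if the innovations' distribution is unknown. This question is answered for the INGARCH(1,1)-CMEM with binomial multiplicative operator, whose likelihood is non-regular. The semi-parametric ML estimator is strongly consistent and yields consistent density forecasts. If the counts have tail index $\kappa\in(1,2)$, it estimates the dependence parameters at the rate $n^{1/\kappa}$, so every root-$n$ estimator has efficiency zero. The optimal rate is identified at every parameter value, and the estimator attains it for bounded innovations with unknown range. If, in addition, the counts have finite variance, the estimator is asymptotically normal and efficient for almost every intercept, without any assumption of finite Fisher information. Exceptional intercepts do exist. A refitted estimator extends the optimal rate and the asymptotic normality to unbounded innovations.

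**Key words:** Count time series; INGARCH models; multiplicative operator; non-regular likelihood; semi-parametric estimation.

## 1 Introduction

In the multiplicative error model of Engle (2002), a positive observation is the product of its conditional mean and an independent innovation. Weiß and Zhu (2024a) obtained a *count multiplicative error model* (CMEM) by replacing this product with a random integer-valued operator. Their binomial multiplicative operator, combined with the INGARCH(1,1) recursion (Ferland et al., 2006), gives

$$X_t=M_t\otimes\epsilon_t:=\lfloor M_t\rfloor\epsilon_t+\mathrm{Bin}(\epsilon_t,\,M_t-\lfloor M_t\rfloor),\qquad M_t=a_0+a_1X_{t-1}+b_1M_{t-1}.\tag{1.1}$$

The innovations $\epsilon_t$ are i.i.d. counts with mean one, variance $\sigma^2$ and probability mass function (pmf) $g=(g_l)_{l\ge0}$. The conditional mean of $X_t$ is $M_t$, and its conditional variance is $\nu(M_t)+\sigma^2M_t^2$, where $\nu(M)=(M-\lfloor M\rfloor)(1-M+\lfloor M\rfloor)$.

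The available estimators use only these two moments. They are quasi-ML and weighted least squares estimators with root-$n$ normal limits (Ahmad and Francq, 2016; Aknouche and Francq, 2023), and they do not estimate $g$. Weiß and Zhu (2024a, Section 7) therefore asked whether the likelihood can be maximized over the regression parameters and an unspecified $g$, as Drost et al. (2009) did for integer-valued autoregressions. This would also provide density forecasts. They posed the question for compounding operators, and $\otimes$ is one of these: it adds up $\epsilon_t$ independent random roundings of $M_t$. For other models using such rounding, see Liu and Yuan (2013) and Weiß and Zhu (2024b).

**1.1 Example.** If $M_t=20.3$, the smallest possible values of $X_t$ form the blocks $\{0\}$, $\{20,21\}$, $\{40,41,42\}$, and so on. An observation with $\epsilon_t=1$ locates $M_t$ to within one unit, however large $M_t$ is, although the conditional standard deviation is about $\sigma M_t$. The support depends on the parameters, and the Fisher information about $M_t$ is of order $1/\nu(M_t)$, with a pole at each integer. So standard likelihood theory does not apply.

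In this article, we show that semi-parametric ML estimation is possible for (1.1), and that it can converge faster than the moment-based methods. Under the assumptions stated in Section 2, the main results are as follows.

- The ML estimator of $\theta=(a_0,a_1,b_1)^\top$ and $g$ is strongly consistent. The estimates and the density forecasts have error $n^{-1/2+o(1)}$ or less (Theorem 3.2).
- At every parameter value, the optimal rate is described by an explicit convex function. The ML estimator attains it for bounded innovations, and up to a factor $n^{o(1)}$ in general (Theorem 4.3).
- If $(a_1+b_1)^2+\sigma^2a_1^2>1$, the counts have a tail index $\kappa\in(1,2)$, and $(a_1,b_1)$ is estimated at the rate $n^{1/\kappa}$. For almost every $a_0$, no estimator has a better exponent (Theorem 4.4).
- If $(a_1+b_1)^2+\sigma^2a_1^2<1$ and the innovations are bounded, then for almost every $a_0$, the estimator is asymptotically normal and efficient, and Wilks' theorem holds (Theorem 5.1). "Almost every" cannot be replaced by "every" (Example 5.3).

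Rates faster than root-$n$ are familiar from linear autoregressions with infinite-variance noise (Davis et al., 1992; Andrews et al., 2009). In GARCH models, by contrast, heavy-tailed noise slows down quasi-ML estimation (Mikosch and Straumann, 2006). Here, the noise has all moments, and the gain arises from the feedback together with the integer nature of the innovations. Asymptotic normality under logarithmically divergent information goes back to Woodroofe (1972) for i.i.d. data. The use of Hellinger distances to determine rates follows Le Cam (1973), Ibragimov and Has'minskii (1981) and van de Geer (2000). Monotone couplings of count processes were used by Davis and Liu (2016) and Aknouche and Francq (2021).

Section 2 derives the required properties of the model, including a bound on the probability that $M_t$ is close to an integer. Section 3 treats consistency, Section 4 the optimal rates, and Section 5 the asymptotic distribution. Section 6 concludes and lists what remains open.

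## 2 Stochastic Properties of the Binomial CMEM

Throughout, $(\theta,g)$ is the true parameter, primes mark candidate values, and we assume the following.

**(A1)** $\theta$ is an interior point of a compact convex set $\Theta\subset\{\theta':a_1'>0,\ 0<b_1'<1,\ a_0'>2(1-b_1')\}$, and $a_1+b_1<1$.

**(A2)** $\epsilon_t$ has mean one and finite moments of all orders, and $0<g_1<1$.

By (A1), the lower bound $\omega=a_0/(1-b_1)$ of the conditional mean exceeds 2. This holds in all simulation designs and for the final fits in both data examples of Weiß and Zhu (2024a). By (A2), $g_0>0$, and $g_l>0$ for some $l\ge2$. Where stated, we also assume:

**(B)** The range of $\epsilon_t$ is $\{0,\dots,K\}$ for a finite but unknown $K$.

Let $f_l(\cdot;M)$ be the pmf of $M\otimes l$, and put $P_{M,g}=\sum_lg_lf_l(\cdot;M)$. Given $X_1,\dots,X_n$, compute $\tilde M_t(\theta')$ from the recursion in (1.1), started at $\tilde M_1(\theta')=a_0'/(1-b_1')$. The likelihood is

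$$L_n(\theta',g')=\prod_tp_t'(X_t),\qquad p_t'=P_{\tilde M_t(\theta'),g'}.\tag{2.1}$$

Unless stated otherwise, sums, products and maxima over $t$ run over $t_n<t\le n$, where $t_n=\lceil\log^2n\rceil$. This burn-in is needed because a wrong initial value may cause a likelihood of zero.

We write $p_t=P_{M_t,g}$ and $\nu_t=\nu(M_t)$. The set of pmfs on $\{0,\dots,N\}$ is $\mathcal G_N$. The letters $c,C$ denote positive constants that may depend on $\theta$, $g$ and $\Theta$, and $E[Y;B]$ is the expectation of $Y$ restricted to the event $B$.

### 2.1 Tails and Memory

With i.i.d. uniform variables $U_{t,i}$ on $[0,1)$, the model can be represented as

$$X_t=\sum_{i=1}^{\epsilon_t}\lfloor M_t+U_{t,i}\rfloor.\tag{2.2}$$

Let $E_{t-1}$ denote the conditional expectation given all innovations and uniforms up to time $t-1$. The map $M_t\mapsto M_{t+1}$ is increasing. Given $\epsilon_t$, it multiplies the expected distance between two starting points by $A_t=a_1\epsilon_t+b_1$, and $EA_t<1$. So backward iteration from $\omega$ converges, monotonically and in $L^1$, to the stationary ergodic solution, which we consider from now on. Put

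$$\kappa=\sup\{q:EA_t^q<1\}\in(1,\infty],\qquad R_t=1+A_{t-1}+A_{t-1}A_{t-2}+\cdots,\qquad W_t=\sum_{j\ge0}\beta^jR_{t-j},$$

where $\beta$ is a rational number with $\max_\Theta b_1'<\beta<1$.

Let $Z_t=(1,X_t,M_t)^\top$, and let $\dot M_t$ be the stationary solution of $\dot M_{t+1}=Z_t+b_1\dot M_t$. This is the gradient of the conditional mean. Its first coordinate is constant, and $|\dot M_t|\ge1$. For $u=\theta'-\theta$, write $\Delta_t(u)=\tilde M_t(\theta')-M_t$. The recursions give

$$u^\top Z_t=\Delta_{t+1}(u)-b_1'\Delta_t(u)=u^\top\dot M_{t+1}-b_1u^\top\dot M_t.\tag{2.3}$$

The vector $Z_t$ lies in no fixed hyperplane, because $X_t$ is not a function of $M_t$, and $M_t$ is not constant.

**2.1 Lemma.**

(a) $cR_t\le M_t\le CR_t$, and $EW_t^q<\infty$ for $q<\kappa$. If $\kappa<\infty$, then $P(M_t>x)\asymp P(W_t>x)\asymp x^{-\kappa}$ for $x\ge1$. The counts have finite variance if and only if $\kappa>2$, that is, $(a_1+b_1)^2+\sigma^2a_1^2<1$.

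(b) $|\dot M_t|\le CW_t$, and the first two derivatives of $\tilde M_t$ are bounded by $CW_t$ on $\Theta$. For $t>t_n$,
$$|\Delta_t(0)|+|\nabla\tilde M_t(\theta)-\dot M_t|\le Cn^{-4}W_t,\qquad |\Delta_t(u)-u^\top\dot M_t|\le C(|u|^2+n^{-4})W_t.$$

(c) There is $\gamma<1$ such that $F_t=F(M_t,\dot M_t)$, with $F\ge0$ Lipschitz, satisfies
$$|E_{-1}F_k-EF_0|\le C\,\mathrm{Lip}(F)\gamma^kW_0,\qquad|\mathrm{Cov}[F_0,F_k]|\le C\,\mathrm{Lip}(F)\gamma^kE[F_0W_0].$$

(d) If $\kappa<\infty$ and $x\ge1$, then with probability at least $1-Cx^\kappa/n$, at least $cnx^{-\kappa}$ of the $M_t$ exceed $x$.

**Proof:** (a) Since $|X_t-\epsilon_tM_t|\le\epsilon_t$, induction along the backward iteration gives
$$1+(a_0+b_1-1)R_t\le M_t\le(a_0+1-b_1)R_t-1,$$
where $a_0+b_1>1$. The moments follow from Minkowski's inequality.

If $\kappa<\infty$, then $EA_t^\kappa=1$, $EA_t^\kappa\log^+A_t<\infty$ and $E\log A_t<0$. Under these conditions, $P(R_t>x)\asymp x^{-\kappa}$; see Kesten (1973) and Goldie (1991), and Grincevičius (1975) for lattice-valued $\log A_t$. Moreover, $W_t\ge R_t$, and $P(W_t>x)\le\sum_jP(R_t>cx\beta^{-j/2})$. Finally, $EA_t^2=(a_1+b_1)^2+\sigma^2a_1^2$.

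(b) Differentiate $\tilde M_t(\theta')=a_0'/(1-b_1')+a_1'\sum_{j\le t-2}b_1'^{\,j}X_{t-1-j}$, and use $X_{t-1-j}\le CR_{t-j}$. The terms with $j\ge t_n$ contribute at most $Cn^{-4}W_t$.

(c) Couple the process by (2.2) with a copy whose state at time 0 is independent and stationary. Both $E_{-1}|M_k-M_k'|$ and $E_{-1}|X_k-X_k'|$ are at most $C(a_1+b_1)^kW_0$. The recursion for $\dot M_t$ transfers this bound to the gradient, with any $\gamma>a_1+b_1$.

(d) Take $F=\min\{1,(M/x-1)^+\}$. Then $EF_0\asymp x^{-\kappa}$, and (c) bounds the covariances by $C\gamma^kx^{-1}E[W_0;W_0>cx]\le C\gamma^kx^{-\kappa}$. Now apply Chebyshev's inequality. $\square$

### 2.2 Hellinger Distances

Let $h^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. The statistical distance between the conditional means $M$ and $M+\Delta$ turns out to be

$$\rho_M(\Delta)=\frac{\Delta^2}{\nu(M)+|\Delta|},\qquad\rho_M(0)=0,\qquad\bar\rho_M=\min\{1,\rho_M\}.$$

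We abbreviate $\rho_t=\rho_{M_t}$. The function $\rho_M$ is even and convex, and it is 1-Lipschitz in $\Delta$ and in $M$. We shall use the following inequalities without further mention:

$$\begin{gathered}\tfrac12\min\{1,\Delta^2\}\le\bar\rho_M(\Delta),\qquad\rho_M(\Delta)\le|\Delta|^q\nu(M)^{1-q}\quad(1\le q\le2),\\ \rho_M(s\Delta)\le\max\{s,s^2\}\rho_M(\Delta)\quad(s\ge0),\qquad\rho_M(\Delta+\Delta')\le2\rho_M(\Delta)+2\rho_M(\Delta').\end{gathered}$$

A long run of zeros brings $M_t$ arbitrarily close to $\omega$ from above. Hence we can fix a compact interval $J\subset(2,\infty)$ that contains no integer and satisfies $P(M_t\in J)>0$.

**2.2 Lemma.** Let $M,M'\ge2$ and $\Delta=M'-M$. In (a) and (b), $g$ and $g'$ are arbitrary pmfs, and $\mu$ is the mean of $g$.

(a) $\|P_{M,g}-P_{M',g'}\|_1\le\|g-g'\|_1+2\mu|\Delta|$, and $h^2(P_{M,g},P_{M',g'})\le2h^2(g,g')+8\mu\rho_M(\Delta)$.

(b) If $g_1,g_1'\ge\eta>0$, then $h^2(P_{M,g},P_{M',g'})\ge c_\eta\bar\rho_M(\Delta)$.

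(c) If $h(P_{M,g},P_{M',g'})\to0$ along a sequence of triples $(M,M',g')$ with $M\in J$, then $\|g'-g\|_1\to0$.

(d) For $M\in J$ and $g,g'\in\mathcal G_N$, we have $\|g'-g\|_1\le C_N\|P_{M,g'}-P_{M,g}\|_1$. Under (B), also $h(g',g)\le C_Nh(P_{M,g'},P_{M,g})$.

**Proof:** Write $m=\lfloor M\rfloor$ and $p=M-m$.

(a) For a single rounding, the $\ell^1$-distance is at most $2|\Delta|$. If $|\Delta|\le\nu(M)$, the $\chi^2$-distance is $\Delta^2/\nu(M)$. Thus $h^2\le4\rho_M(\Delta)$ in all cases. Both $h^2$ and $\|\cdot\|_1$ are convex, are subadditive over independent components, and do not increase under random mappings. The triangle inequality through $P_{M',g}$ gives (a).

(b) Since $\rho_M(\Delta)\le2\rho_{M'}(\Delta)$ and vice versa, we may assume $M\le M'$. As $2m\ge m+2$, the points $m$ and $m+1$ have probabilities $g_1(1-p)$ and $g_1p$.

If $M'\le m+1$, put $p'=M'-m$. The distance from $\sqrt{g_1}(\sqrt{1-p},\sqrt p)$ to the line spanned by $(\sqrt{1-p'},\sqrt{p'})$ gives
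$$h^2\ge g_1\Big(\sqrt{p'(1-p)}-\sqrt{p(1-p')}\Big)^2\ge\frac{g_1\Delta^2}{4(\nu(M)+\Delta)}.$$

If $M'\ge m+2$, the second law gives probability zero to $\{m,m+1\}$, so $h^2\ge g_1$.

In the remaining case, put $p'=M'-m-1$. The point $m$ gives $h^2\ge g_1(1-p)$. The point $m+2$ has probability at most $1-p$ under the first law, and at least $g_1'p'$ under the second. So $\sqrt{g_1'p'}\le h+\sqrt{1-p}$, and $\rho_M(\Delta)\le\Delta=1-p+p'\le C_\eta h^2$.

(c) By the argument just given, $M'$ stays bounded. Pass to a subsequence along which $M$, $M'$ and each $g_l'$ converge. Every probability is a finite sum, so the limits satisfy $P_{M',g'}=P_{M,g}$.

The support of this law contains $m$ and $m+1$. Hence $M'$ is not an integer, since otherwise the support would consist of multiples of $M'\ge2$. Let $l$ be the smallest positive index with $g_l'>0$. Then $l\lfloor M'\rfloor=m$, and the support contains $m,\dots,m+l$. If $l\ge2$, then $m\ge4$, but then $P_{M,g}(m+2)=0$. Thus $l=1$, and the ratio of the probabilities at $m$ and $m+1$ gives $M'=M$.

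The $f_l(\cdot;M)$ have distinct smallest support points $lm$, so $g'=g$. Scheffé's lemma completes the argument.

(d) The first claim follows from this triangular structure and the compactness of $J$. Under (B), the set $\{x>K(m+1)\}$ has probability zero under $P_{M,g}$, and at least $\sum_{l>K}g_l'p^l$ under $P_{M,g'}$. Finally, $h^2(g',g)\le\sum_{l>K}g_l'+C\|g'-g\|_1^2$. $\square$

### 2.3 Conditional Means Close to an Integer

The poles of the Fisher information matter only if $M_t$ comes close to them. The law of $M_t$ need not have a density, and it changes with the intercept in a complicated way. Nevertheless, for almost every intercept, it behaves near the integers as if it had a bounded density.

**2.3 Proposition.** Fix $a_1$, $b_1$ and $g$. For Lebesgue-almost every $a_0>2(1-b_1)$ and every $q\in[0,\kappa)$,
$$\sup_{\delta>0}\ \delta^{-1}E[W_t^q;\ \nu_t\le\delta]<\infty.\tag{2.4}$$

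**Proof:** Let the intercept $a$ range over a compact interval $\mathcal A$, use the same variables in (2.2) for all $a$, and write $M(a)$ for $M_0$. The variable $W_0$ does not depend on $a$. By monotonicity,
$$M(a')-M(a)\ge a'-a\qquad\text{for }a'>a.\tag{2.5}$$
Let $E_\epsilon$ denote the conditional expectation given all innovations.

*Step 1.* We claim that, for $0<\eta\le1$,
$$E_\epsilon\min\{1,M(a+\eta)-M(a)\}\le\frac{\eta T}{1-b_1},\qquad T=1+\sum_{r<0}\epsilon_r\min\{1,A_{r+1}\cdots A_{-1}\}.\tag{2.6}$$
Raise the intercept from $a$ to $a+\eta$ at the times $s=0,-1,-2,\dots$, one after the other. The resulting increments of $M_0$ add up to $M(a+\eta)-M(a)$.

Let $d_r$ and $x_r$ be the increments of $M_r$ and $X_r$ caused by the change at time $s$. Then $d_s=\eta$ and $d_{r+1}=b_1d_r+a_1x_r$. Let $\tau$ be the first $r\ge s$ with $x_r\ge1$. On $\{\tau\ge r\}$, we have $d_r=\eta b_1^{r-s}$, so
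$$E_\epsilon[x_r;\tau=r]=E_\epsilon[x_r;\tau\ge r]\le\epsilon_r\eta b_1^{r-s}.$$
On $\{\tau=r\}$, both 1 and $d_{r+1}$ are at most $x_r$. Afterwards, the expected increment is multiplied by $A_{r+1},A_{r+2},\dots$ Hence
$$E_\epsilon\min\{1,d_0\}\le\eta b_1^{-s}+\eta\sum_{r=s}^{-1}b_1^{r-s}\epsilon_r\min\{1,A_{r+1}\cdots A_{-1}\}.$$
Summing over $s$ proves (2.6). The $L^j$-norms of the terms of $T$ decay geometrically for each $j$, so $T$ has all moments.

*Step 2.* Let $\mathcal N$ be the set of integers $k$ such that $|M(a)-k|<1$ for some rational $a\in\mathcal A$. Divide $\mathcal A$ into $j$ equal cells, and let $\Sigma_j$ be the sum over the cells of $\min\{1,\text{increment of }M\}$.

If $\mathcal N$ has at least $3N$ elements, there are $N$ points of $\mathcal A$ such that $M$ grows by at least 1 between neighbours. The cells meeting the stretch between two neighbours contribute at least 1 to $\Sigma_j$. For large $j$, each cell meets at most two stretches. Thus $|\mathcal N|\le5+6\liminf_j\Sigma_j$. Fatou's lemma and (2.6) give $E_\epsilon|\mathcal N|\le CT$, and Hölder's inequality gives $E[W_0^q|\mathcal N|]<\infty$.

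*Step 3.* Put $\zeta_k=\inf\{a\in\mathcal A:M(a)\ge k\}$, or $\zeta_k=\max\mathcal A$ if this set is empty. By Step 2,
$$\Lambda(B)=E\Big[W_0^q\sum_{k\in\mathcal N}\mathbb 1(\zeta_k\in B)\Big]$$
defines a finite measure.

Fix $a\in\mathcal A$ and $\delta\le1/2$. The function $M$ is a.s. continuous at $a$, because it is monotone and has a continuous mean. If $|M(a)-k|\le\delta$, then $k\in\mathcal N$ a.s., and (2.5) forces $|\zeta_k-a|\le\delta$. Therefore
$$E[W_0^q;\ \mathrm{dist}(M(a),\mathbb Z)\le\delta]\le\Lambda([a-\delta,a+\delta]).$$
The Hardy–Littlewood maximal function of a finite measure is finite almost everywhere, and $\nu(M)\ge\mathrm{dist}(M,\mathbb Z)/2$. Taking countably many $\mathcal A$, $q$ and $\beta$ finishes the proof. $\square$

## 3 Semi-parametric Maximum Likelihood Estimation

Let $(\hat\theta,\hat g)$ maximize (2.1) over $\theta'\in\Theta$ and all pmfs $g'$ on $\mathbb N_0$. The constraint of mean one is not needed for identification; see Remark 5.2 for a version that imposes it. Mass on an index $l$ with $f_l(X_t;\tilde M_t(\theta'))=0$ for all $t$ is wasted. So a maximizer exists by compactness. If the maximum is positive, the largest support point $\hat K$ of $\hat g$ satisfies

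$$\hat K\le\max_tX_t/\lfloor\hat M_t\rfloor,\qquad\hat M_t=\tilde M_t(\hat\theta).\tag{3.1}$$

We write $\hat u=\hat\theta-\theta$, $K_n=\max_t\epsilon_t$, $h_t=h(p_t',p_t)$ and $H_n(\theta',g')=\sum_th_t^2$. By (A2), $K_n=n^{o(1)}$ a.s.

**3.1 Remark.** The initial values are negligible. Put $L_n^0=\prod_tp_t(X_t)$. By Lemmas 2.1(b) and 2.2(a), the factors of $L_n(\theta,g)/L_n^0$ differ from one by $O(n^{-4})$ in mean. Hence this ratio tends to one a.s.

Next, let $|u|+\|g'-g\|_1=O(n^{-1/2})$, where $g'=g$ or $g,g'\in\mathcal G_K$. Couple the stationary processes under $(\theta,g)$ and $(\theta',g')$ by (2.2), with maximally coupled innovations. Then $E|X_t-X_t'|=O(n^{-1/2})$, so the first $t_n$ observations agree with probability tending to one. Consequently, up to $o(1)$ in total variation, the law of the sample under $(\theta',g')$ is obtained by drawing these $t_n$ observations from the true model and the others according to (2.1).

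**3.2 Theorem.** Almost surely, $\hat K\le3K_n$ for large $n$, $\|\hat g-g\|_1\to0$, and
$$n|\hat\theta-\theta|^2+H_n(\hat\theta,\hat g)=O(K_n\log n).$$
For each $\eta>0$, both $\|\hat g-g\|_1$ and the forecast error $\|P_{\hat M_{n+1},\hat g}-P_{M_{n+1},g}\|_1$ are $O_P(n^{-1/2+\eta})$.

**Proof:** *Step 1.* Almost surely, for large $n$, all $1\le N\le n$ and all $(\theta',g')\in\Theta\times\mathcal G_N$,
$$\log\big(L_n(\theta',g')/L_n^0\big)\le-\tfrac12H_n(\theta',g')+CN\log n.\tag{3.2}$$
To see this, use Lemmas 2.1(b) and 2.2(a) to choose a deterministic net of $n^{CN}$ points. Every $(\theta',g')$ has a net point whose conditional pmfs $p_t^*$ satisfy $\|p_t'-p_t^*\|_1\le\eta_t:=n^{-6}W_t$. Since $\sum_x\sqrt{p_t(x)}\le\sum_l\sqrt{(l+1)g_l}<\infty$, the product
$$\prod_t\frac{\sqrt{p_t^*(X_t)}+\sqrt{\eta_t}}{\sqrt{p_t(X_t)}}\ \exp\Big\{\tfrac12h^2(p_t^*,p_t)-C\sqrt{\eta_t}\Big\}$$
has expectation at most one. By Markov's inequality and the Borel–Cantelli lemma, all these products are eventually at most $n^{CN+3}$. Now use $\sqrt{p_t'}\le\sqrt{p_t^*}+\sqrt{\eta_t}$, $h_t^2\le2h^2(p_t^*,p_t)+2\eta_t$ and $\sum_t\sqrt{\eta_t}\to0$.

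*Step 2.* Almost surely, for large $n$ and all $\theta'\in\Theta$,
$$n|u|^2\le C\sum_t\bar\rho_t(\Delta_t(u)).\tag{3.3}$$
Indeed, by (2.3), the sum dominates $c\sum_{t_n<t<n}\min\{1,(u^\top Z_t)^2\}$. As $u$ is bounded, each term is at least $c|u|^2\min\{1,(e^\top Z_t)^2\}$, where $e=u/|u|$. The ergodic theorem holds uniformly in $e$ on the unit sphere, with a positive limit.

*Step 3.* Take $1<q<\kappa$. Eventually $\hat K\le\max_tX_t\le n^{1/q}$, so (3.2) and Remark 3.1 give $H_n(\hat\theta,\hat g)=O(n^{1/q}\log n)$. A positive fraction of the $M_t$ lie in $J$, so one of these times has $h_t^2\le CH_n/n\to0$. Lemma 2.2(c) gives $\hat g\to g$. Then Lemma 2.2(b) and (3.3) give $n|\hat u|^2\le CH_n(\hat\theta,\hat g)$.

In particular, $\hat u$ decays like a power of $n$. In the series for $\hat M_t$ and $M_t$, corresponding terms with $j<t_n$ have ratio $1+O(t_n|\hat u|)$, and the other terms contribute $O(n^{-4}W_t)$. Hence
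$$\max_t|\hat M_t/M_t-1|\to0\quad\text{a.s.}\tag{3.4}$$
Since $X_t\le\frac32\epsilon_tM_t$ and $\lfloor\hat M_t\rfloor\ge\frac23\hat M_t$, (3.1) gives $\hat K\le3K_n$. Applying (3.2) again, now with $N=3K_n$, proves the almost sure claims.

*Step 4.* If the innovations are bounded, use the time $t$ from Step 3. By Lemma 2.2(b), $|\Delta_t(\hat u)|\le Ch_t$, and parts (a) and (d) of that lemma give $\|\hat g-g\|_1\le Ch_t$.

If they are unbounded, then $\kappa<\infty$. Let $\eta>0$ be small. By Lemma 2.1(d), with probability tending to one, there is a $t$ with $M_t>n^\eta$ and $h_t^2\le Cn^{\eta\kappa-1}K_n\log n$. For this $t$, we have $|\Delta_t(\hat u)|\le1$. The intervals $[l(M_t-2),l(M_t+2)]$ with $l\le3K_n$ are disjoint, and they have probabilities $\hat g_l$ under the fitted law and $g_l$ under the true one. Thus $\|\hat g-g\|_1\le4h_t$.

The forecast bound follows from Lemmas 2.1(b) and 2.2(a). $\square$

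## 4 Optimal Rates of Convergence

### 4.1 The Rate at an Arbitrary Parameter Value

Define the even convex function
$$D(u)=E\left[\frac{(u^\top\dot M_t)^2}{\nu(M_t)+|u^\top\dot M_t|}\right],\qquad\text{and put}\quad r_n(e)=\max\{e^\top u:nD(u)\le1\}.$$
We shall show that $r_n(e)$ is the optimal order of error for estimating $e^\top\theta$.

Write $u=(u_1,v)$, where $v=(u_2,u_3)$ refers to $(a_1,b_1)$. Fix a small $r_0>0$, and let $\mathcal U_\lambda=\{u:|u|\le r_0,\ nD(u)\le\lambda\}$. This is a symmetric convex body. Choose $e_1,e_2,e_3\in\mathcal U_\lambda$ with maximal determinant. By Cramer's rule, every $u\in\mathcal U_\lambda$ equals $\sum_is_ie_i$ with $|s_i|\le1$.

**4.1 Lemma.** Uniformly in $|u|\le r_0$,
$$D(u)\ge c\big(|u|^2+E\min\{1,|v|^2M_t^2\}\big),\qquad c\,nD(u)\le\sum_t\bar\rho_t(\Delta_t(u))+O_P(1).$$

**Proof:** Put $F_t=\bar\rho_t(u^\top\dot M_t)$. By (2.3), $CEF_t\ge E\min\{1,(u^\top Z_t)^2\}\ge c|u|^2$. On $\{\epsilon_t=l\}$, we have $u^\top Z_t=(lu_2+u_3)M_t+O(|u|)$. Moreover, $|lu_2+u_3|\ge|v|/3$ for $l=0$ or for $l=1$. This proves the first inequality, even with $EF_t$ in place of $D(u)$.

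By Lemma 2.1(a), for each fixed $c'>0$,
$$E[|v|W_t;\ |v|W_t>c']\le C|v|^{\min\{\kappa,2\}}\le CE\min\{1,|v|^2M_t^2\}\le CEF_t.\tag{4.1}$$
For small $r_0$, we have $|u^\top\dot M_t|\le\frac12+C|v|W_t$. Hence $D(u)\le EF_t+E[|u^\top\dot M_t|;|u^\top\dot M_t|>1]\le CEF_t$.

Next, we bound the variance of $Q(u)=\sum_tF_t$. Lemma 2.1(c), applied to $|u^\top\dot M_k|$, gives $E_{-1}F_k\le C(|u|+|v|\gamma^kW_0)$. With (4.1), this yields $E[F_0F_k]\le C(|u|+\gamma^k)D(u)$. The same lemma, applied to $F_k$, gives $|\mathrm{Cov}[F_0,F_k]|\le C\gamma^k$. Use the first bound for $k\le C\log(1/|u|)$, and the second for larger $k$. Then $\mathrm{Var}[Q(u)]\le CnD(u)$.

Let $\lambda\ge1$, and use the basis $e_i$ of $\mathcal U_{2\lambda}$. The envelope $B_t=\sum_i|e_i^\top\dot M_t|$ satisfies $E\sum_t\rho_t(B_t)\le C\lambda$. Choose a net of $C\lambda^{1/2}$ points in $\mathcal U_{2\lambda}\setminus\mathcal U_\lambda$, with mesh $\lambda^{-1/6}$ in the coordinates $s_i$. By Chebyshev's inequality, $Q\ge c\lambda$ on the whole net, except with probability $C\lambda^{-1/2}$. If $u^*$ is the net point belonging to $u$, then
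$$Q(u^*)\le2Q(u)+2\lambda^{-1/6}\sum_t\rho_t(B_t).$$
By Markov's inequality, $Q\ge c\lambda$ throughout $\mathcal U_{2\lambda}\setminus\mathcal U_\lambda$, with a smaller $c$, except with probability $C\lambda^{-1/6}$. Summing over dyadic $\lambda$ gives $c\,nD(u)\le Q(u)+O_P(1)$.

Finally, $Q(u)\le2\sum_t\bar\rho_t(\Delta_t(u))+C(|u|^2+n^{-4})\sum_tW_t$ by Lemma 2.1(b), and (3.3) absorbs the last term. $\square$

The next lemma controls the random part of the likelihood. Put
$$\xi_t=\sqrt{p_t'(X_t)/p_t(X_t)}-1,\qquad\Psi_n=\sum_t(\xi_t-E_{t-1}\xi_t).$$
Since $E_{t-1}\xi_t=-h_t^2/2$, we have
$$\log\big(L_n(\theta',g')/L_n^0\big)=2\sum_t\log(1+\xi_t)\le2\Psi_n-H_n.\tag{4.2}$$
Under (B), let $\mathcal T_\lambda$ consist of all $(u,g')\in\mathcal U_\lambda\times\mathcal G_{3K}$ with $nh^2(g',g)\le\lambda$. We give it the coordinates $s\in[-1,1]^d$ formed by the $s_i$ above and the numbers $\sqrt{n/\lambda}\,(\sqrt{g_l'}-\sqrt{g_l})$. Let $\|\cdot\|_{(\alpha)}$ denote the supremum norm plus the $\alpha$-Hölder seminorm in these coordinates.

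**4.2 Lemma.** Under (B), for all $\lambda\ge1$,
$$E\sum_t\big(\|\xi_t\|_{(1/2)}^2+\|h_t\|_{(1/2)}^2\big)\le C\lambda,\qquad E\|\Psi_n\|_{(1/8)}^2\le C\lambda.$$

**Proof:** By Lemma 4.1, $|u|^2\le C\lambda/n$ on $\mathcal U_\lambda$. Put $B_t=\sum_i|e_i^\top\dot M_t|+C\lambda W_t/n$. By Lemma 2.1(b), $B_t$ bounds both $|\Delta_t|$ and its Lipschitz constant in $s$. Also, $\rho_{M_t+\Delta_t}(B_t)\le2\rho_t(B_t)$. So Lemma 2.2(a) gives, in obvious notation,
$$h^2(p_t^s,p_t)\le Y_t,\qquad h^2(p_t^s,p_t^{s'})\le Y_t|s-s'|,\qquad Y_t=C\big(\rho_t(B_t)+\lambda/n\big),$$
and $E\sum_tY_t\le C\lambda$. The support $\mathcal S_t$ of $p_t$ has at most $(K+1)^2$ points, so
$$E_{t-1}\|\xi_t\|_{(1/2)}^2=\sum_{x\in\mathcal S_t}\big\|\sqrt{p_t'(x)}-\sqrt{p_t(x)}\big\|_{(1/2)}^2\le CY_t.$$
This proves the first claim.

For the second, extend $\xi_t$ to the cube by McShane's formula, which increases its norm by a constant factor at most. With $q=8d$, we have continuous embeddings $C^{1/2}\subset W^{1/4,q}\subset C^{1/8}$ on the cube (Di Nezza et al., 2012, Theorem 8.2). The Sobolev space in the middle is isometric to a subspace of an $L^q$-space. In such a space, martingale differences satisfy $E\|\sum_td_t\|^2\le(q-1)\sum_tE\|d_t\|^2$ (Pinelis, 1994). Apply this to $d_t=\xi_t-E_{t-1}\xi_t$. $\square$

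**4.3 Theorem.** The following holds at every parameter value.

(a) $nD(\hat\theta-\theta)=O_P(K_n\log n)$.

(b) Under (B), $nD(\hat\theta-\theta)+nh^2(\hat g,g)=O_P(1)$. In particular, $e^\top(\hat\theta-\theta)=O_P(r_n(e))$ for every $e$.

(c) If $nD(u_n)\to0$, the total variation distance between the laws of the sample under $(\theta,g)$ and $(\theta+u_n,g)$ tends to zero. Hence, even if $g$ is known, no estimator of $e^\top\theta$, $e\ne0$, has error $o_P(r_n(e))$ uniformly over $\{\theta+u:nD(u)\le1\}$.

**Proof:** (a) Combine Theorem 3.2 with Lemmas 2.2(b) and 4.1.

(b) By Theorem 3.2, we may restrict attention to $|u|\le r_0$ and $g'\in\mathcal G_{3K}$ with $g_1'\ge g_1/2$. If $M_t\in J$, then Lemma 2.2(d), (a) and (b), in this order, give
$$c\,h(g',g)\le h(P_{M_t,g'},p_t)\le h_t+C\sqrt{\bar\rho_t(\Delta_t)}\le Ch_t.$$
Together with Lemma 4.1, this shows that $H_n\ge c\{nD(u)+nh^2(g',g)\}-O_P(1)$ uniformly.

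By Lemma 4.2, $P(\sup_{\mathcal T_{2\lambda}}|\Psi_n|>c\lambda/4)\le C/\lambda$. Sum over dyadic $\lambda\ge\lambda_0$, and use (4.2). For large $\lambda_0$, with probability close to one, the log-likelihood ratio is below $-1$ outside $\mathcal T_{\lambda_0}$. By Remark 3.1, the maximizer then lies in $\mathcal T_{\lambda_0}$. The last claim follows from $D(u/\lambda)\le D(u)/\lambda$ for $\lambda\ge1$.

(c) Lemma 4.1 and convexity give $n|u_n|^2\to0$. So $EH_n(\theta+u_n,g)\to0$ by Lemmas 2.1(b) and 2.2(a). Since $E\Psi_n^2\le E\sum_t\xi_t^2\le EH_n$, the likelihood ratio in (4.2) tends to one in probability. With Remark 3.1, this proves the first claim.

Now suppose that an estimator had error $o_P(r_n(e))$ uniformly. Then its error would also be $o_P(\eta_nr_n(e))$ for some $\eta_n\to0$. Let $u_n^*$ attain $r_n(e)$. The estimator would distinguish $\theta$ from $\theta+\eta_nu_n^*$, although $nD(\eta_nu_n^*)\le\eta_n$. This is a contradiction. $\square$

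### 4.2 Counts with Infinite Variance

If $\kappa\le2$, Lemma 4.1 shows that $r_n(e)=o(n^{-1/2})$ for both dependence parameters. So the root-$n$ rate is never optimal for counts with infinite variance. For $\kappa<2$, we obtain an explicit rate, and (B) is not needed.

**4.4 Theorem.** Let $\kappa<2$.

(a) For every $a_0$, we have $n^{1/\kappa}(\hat a_1-a_1,\ \hat b_1-b_1)=O_P(1)$.

(b) For almost every $a_0$, all $q\in(1,\kappa)$ and all $e\ne0$, we have $r_n(e)\ge cn^{-1/q}$. Thus the exponent $1/\kappa$ cannot be improved.

**Proof:** (a) Fix $l\ge2$ with $g_l>0$, and let $x=\eta n^{1/\kappa}$ with $\eta$ small. By Lemma 2.1(d), at least $c\eta^{-\kappa}$ of the $M_t$ exceed $x$, except with probability $C\eta^\kappa$. Select successive exceedance times at least three apart. As $M_t$ is predictable, the triples $(\epsilon_t,\epsilon_{t+1},\epsilon_{t+2})$ at these times are i.i.d. So, with probability tending to one as $\eta\to0$, there is a $t\le n-2$ with $M_t>x$ and triple $(l,1,1)$.

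For $s=t,t+1,t+2$, we then have $M_s\ge b_1^2x$ and $|X_s-\epsilon_sM_s|\le\epsilon_s$. Since the maximal likelihood is positive, also $|X_s-k\hat M_s|\le k$ for some integer $k$. By (3.4), $k=\epsilon_s$ for large $n$. Therefore $|\Delta_s(\hat u)|\le2$.

By (2.3), both $|\hat u^\top Z_t|$ and $|\hat u^\top Z_{t+1}|$ are at most 4. Thus
$$|l\hat u_2+\hat u_3|\,M_t\le C,\qquad|\hat u_2+\hat u_3|\,M_{t+1}\le C.$$
As $l\ne1$, it follows that $|\hat u_2|+|\hat u_3|\le C/x$.

(b) We have $D(u)\le C|u|^qE[W_t^q\nu_t^{1-q}]$. The expectation is finite by (2.4), because $q-1<1$. $\square$

For instance, $\mathrm{Poi}(1)$-innovations with $(a_1,b_1)=(0.45,0.5)$ give $\kappa\approx1.5$, so the rate is about $n^{2/3}$.

## 5 Asymptotic Distribution

### 5.1 Bounded Innovations

Assume (B), $\kappa>2$ and (2.4). In particular, $\nu_t>0$ a.s. Let $\vartheta=(\theta^\top,g_1,\dots,g_K)^\top$, and define the scores
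$$\psi_t=\frac{\partial}{\partial M}\log P_{M,g}(X_t)\Big|_{M=M_t},\qquad\varphi_t=\Big(\frac{f_l(X_t;M_t)-f_0(X_t;M_t)}{p_t(X_t)}\Big)_{1\le l\le K}.$$
The vector $\varphi_t$ is bounded. Since $\psi_t\dot M_t$ is not known to be square integrable, we damp it by the factor $\chi_t=\nu_t/(\nu_t+n^{-1/2}|\dot M_t|)$. Put
$$S_t=\begin{pmatrix}\chi_t\psi_t\dot M_t\\ \varphi_t\end{pmatrix},\qquad I_n=nE[S_tS_t^\top],\qquad\Xi_n=I_n^{-1/2}\sum_tS_t,\qquad V_n=E\Big[\frac{\chi_t^2}{\nu_t}\dot M_t\dot M_t^\top\Big].$$

**5.1 Theorem.** Let (B) and $\kappa>2$ hold. For almost every $a_0$, namely whenever (2.4) holds, the eigenvalues of $I_n$ lie between $cn$ and $Cn\log n$, and the following is true.

(a) The model with range $\{0,\dots,K\}$ is locally asymptotically normal, with normalization $I_n^{-1/2}$ and central sequence $\Xi_n\xrightarrow{d}\mathrm N(0,\mathrm{Id})$.

(b) $I_n^{1/2}(\hat\vartheta-\vartheta)=\Xi_n+o_P(1)$. So the ML estimator is asymptotically normal, and it attains the Hájek–Le Cam bound of the model in which $K$ is known.

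(c) $2\log\{L_n(\hat\theta,\hat g)/\max_{g'}L_n(\theta,g')\}\xrightarrow{d}\chi^2_3$.

**Proof:** Write $\delta=n^{-1/2}$. For $(u,w)\in\mathbb R^3\times\mathbb R^K$, put $\ell_t=(u^\top,w^\top)S_t$.

*Step 1: the information matrix.* Let $i(M_t)=E_{t-1}\psi_t^2$. Then $i(M)\le1/\nu(M)$, the information available if $\epsilon_t$ is observed as well. On $\{\epsilon_t=1\}$, the vector $\varphi_t$ is constant, while $\psi_t$ has conditional mean zero and variance $1/\nu_t$. Therefore
$$E\ell_t^2\ge g_1\,u^\top V_nu.\tag{5.1}$$
By linear independence of the $f_l$, also $E(w^\top\varphi_t)^2\ge c|w|^2$. The triangle inequality now gives $E\ell_t^2\asymp u^\top V_nu+|w|^2$.

The matrices $V_n$ are positive definite by (2.3), and they increase to $E[\dot M_t\dot M_t^\top/\nu_t]$, which may be infinite. By (2.4), $\|V_n\|\le CE[W_t^2/(\nu_t+\delta)]\le C\log n$.

*Step 2: times close to an integer are negligible.* Fix $\Gamma\ge1$, and let $\mathcal B_t=\{\nu_t\le\Gamma\delta W_t\}$. We claim that every sequence $u=u_n$ with $nu^\top V_nu\le C$ satisfies
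$$nE[\rho_t(u^\top\dot M_t);\ \mathcal B_t]\to0.\tag{5.2}$$
Pass to a subsequence such that $u=\delta(z+z_n)$ with $z_n\to0$. By monotonicity of $V_n$, we have $E[(z^\top\dot M_t)^2/\nu_t]<\infty$. So the contribution of $\delta z$ to (5.2) vanishes by dominated convergence.

The contribution of $\delta z_n$ is at most $C|z_n|^{3/2}\delta^{-1/2}E[W_t^{3/2}\nu_t^{-1/2};\mathcal B_t]$. Take $q\in(2,\kappa)$, and split according to $2^j\le W_t<2^{j+1}$. By (2.4), the last expectation is at most
$$C\sum_{j\ge0}2^{j(3/2-q)}(\Gamma\delta2^j)^{1/2}\le C(\Gamma\delta)^{1/2}.$$
This proves (5.2).

Outside $\mathcal B_t$, we have $1-\chi_t\le C/\Gamma$ and $\rho_t(u^\top\dot M_t)\le C\chi_t^2(u^\top\dot M_t)^2/\nu_t$. Conversely, if $|u|\le C\delta$, then everywhere
$$\chi_t^2(u^\top\dot M_t)^2/\nu_t\le C\rho_t(u^\top\dot M_t).\tag{5.3}$$
Hence $nD(u)$ is bounded if and only if $nu^\top V_nu$ is bounded.

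*Step 3: differentiability in quadratic mean.* Fix $s\in\mathbb R^{K+3}$, and put $(u,w)=I_n^{-1/2}s$. Let $g_l'=g_l+w_l$ for $1\le l\le K$, and $g_l'=\tau_l^2/n$ with fixed $\tau_l\ge0$ for $K<l\le3K$. The remaining mass is $g_0'$. We show that
$$E\sum_t(2\xi_t-\ell_t)^2\to0,\qquad\sum_tp_t'(\mathcal S_t^c)\xrightarrow{P}\sum_{l>K}\pi_l\tau_l^2,\tag{5.4}$$
where $\pi_l=Ef_l(\mathcal S_t^c;M_t)$. This number is positive, because $l(\lfloor M_t\rfloor+1)\notin\mathcal S_t$.

First let $\tau=0$. Since $h_t^2=E_{t-1}\xi_t^2+p_t'(\mathcal S_t^c)$, Lemmas 2.1(b) and 2.2(a), together with (5.2) and (5.3), give
$$\sum_tE[\xi_t^2+\ell_t^2+p_t'(\mathcal S_t^c);\ \mathcal B_t]\to0.\tag{5.5}$$
Outside $\mathcal B_t$, we have $|\Delta_t|\le C\nu_t/\Gamma$. So, for large $\Gamma$, the pmfs $p_t'$ and $p_t$ have the same support. If $\epsilon_t$ and the individual roundings were observed, the likelihood ratio would be $\prod_{i=0}^{\epsilon_t}(1+y_i)$, where
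$$y_0=g_{\epsilon_t}'/g_{\epsilon_t}-1,\qquad y_i=\Delta_t\big(\lfloor M_t+U_{t,i}\rfloor-M_t\big)/\nu_t.$$
Its conditional expectation given $X_t$ and the past is $(1+\xi_t)^2$. That of $\sum_iy_i$ is $\Delta_t\psi_t+w^\top\varphi_t$.

For large $n$, we have $\sum_i|y_i|\le C/\Gamma$ and $E_{t-1}(\sum_i|y_i|)^2\le C(\Delta_t^2/\nu_t+1/n)$. Expanding the product and the square root gives
$$E_{t-1}(2\xi_t-\Delta_t\psi_t-w^\top\varphi_t)^2\le C\Gamma^{-2}(\Delta_t^2/\nu_t+1/n).$$
Now $\Delta_t=u^\top\dot M_t+O(W_t/n)$, and $nE[(W_t/n)^2/\nu_t;\mathcal B_t^c]\le\delta EW_t\to0$. With $1-\chi_t\le C/\Gamma$, we obtain $\sum_tE[(2\xi_t-\ell_t)^2;\mathcal B_t^c]\le C\Gamma^{-2}+o(1)$. Letting $\Gamma\to\infty$ proves (5.4) for $\tau=0$.

For general $\tau$, let $p_t''$ be the pmf belonging to $\tau=0$. Then
$$p_t'=p_t''+n^{-1}\sum_{l>K}\tau_l^2\,(f_l-f_0)(\cdot;M_t+\Delta_t).$$
For $x\in\mathcal S_t$, this gives $n(\sqrt{p_t'(x)}-\sqrt{p_t''(x)})^2\le C\min\{1,1/(np_t''(x))\}$, where $p_t''(x)\ge p_t(x)-C\delta W_t$. So the first part of (5.4) persists by dominated convergence. The second part follows from the ergodic theorem and Lemma 2.2(a).

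*Step 4: the central limit theorem.* Lindeberg's condition for the martingale differences $\ell_t$ follows from (5.5), since $|\ell_t|\le C/\Gamma$ outside $\mathcal B_t$. It remains to show that $\sum_tE_{t-1}\ell_t^2\to|s|^2$ in probability. The expectation of this sum has the required limit.

The terms involving $w$ are handled by the ergodic theorem, because $E_{t-1}[\psi_t\varphi_t]$ is bounded and $E|(1-\chi_t)\dot M_t|\to0$. The remaining terms are
$$F_t=\nu_ti(M_t)\cdot\frac{\nu_t(u^\top\dot M_t)^2}{(\nu_t+\delta|\dot M_t|)^2}\le C\min\{\nu_t,\delta W_t\},\qquad nEF_t\le C.$$
On each unit interval, $\nu(M)i(M)$ is a bounded rational function. It equals one for $M>K$, where the blocks are disjoint. The second factor has bounded derivatives and vanishes at the integers. So $F_t$ is a Lipschitz function of $(M_t,\dot M_t)$, uniformly in $n$.

For small $\eta>0$, we have $nE[F_t;F_t>n^{-\eta}]\le Cn^{1/2}E[W_t;W_t>cn^{1/2-\eta}]\to0$, because $\kappa>2$. By Lemma 2.1(c), the variance of $\sum_t\min\{F_t,n^{-\eta}\}$ is at most $Cn\sum_k\min\{n^{-1-\eta},\gamma^k\}\to0$.

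Thus the conditional variances converge. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.23) gives $\sum_t\ell_t\xrightarrow{d}\mathrm N(0,|s|^2)$, as well as $\sum_t\ell_t^2\to|s|^2$ and $\max_t|\ell_t|\to0$ in probability.

*Step 5: conclusion.* By Steps 3 and 4, up to terms $o_P(1)$,
$$2\Psi_n=s^\top\Xi_n,\qquad\sum_t\xi_t^2=\frac{|s|^2}4,\qquad H_n=\frac{|s|^2}4+\sum_l\pi_l\tau_l^2,\qquad\max_t|\xi_t|=0.$$
By Step 2, a bounded set of points $(s,\tau)$ maps into some $\mathcal T_\lambda$, and the change of coordinates is Lipschitz uniformly in $n$. So Lemma 4.2 makes these four statements uniform on bounded sets. Expanding the logarithm in (4.2) gives, again uniformly,
$$\log\big(L_n(\theta',g')/L_n^0\big)=s^\top\Xi_n-\tfrac12|s|^2-\sum_l\pi_l\tau_l^2+o_P(1).\tag{5.6}$$
With $\tau=0$ and Remark 3.1, this is (a). By Theorem 4.3(b) and Step 2, the coordinates $(\hat s,\hat\tau)$ of the ML estimator are tight. So (5.6) gives $\hat s=\Xi_n+o_P(1)$, which is (b).

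The tightness argument also applies if $\theta'$ is fixed at $\theta$. Hence the statistic in (c) equals, up to $o_P(1)$, the squared length of a deterministic three-dimensional orthogonal projection of $\Xi_n$. $\square$

Part (c) provides confidence regions for $\theta$ that require knowledge of neither $I_n$ nor the rate of convergence.

**5.2 Remark.** To impose $E\epsilon_t=1$, maximize (2.1) again over the pmfs in $\mathcal G_{\hat K}$ with mean one. Since $K\le\hat K\le3K$ eventually, the true parameter is admissible, and the tightness argument applies unchanged. The constraint reads $\sum_llw_l=O(1/n)$. By (5.6), the standardized estimator is asymptotically the projection of $\Xi_n$ onto the corresponding hyperplane. So it is efficient in the constrained model.

The gain over the moment-based methods can be large even under finite variance. By (5.1), the efficient information for $\theta$ is at least $g_1nV_n$. Optimally weighted least squares has inverse covariance $nE[\dot M_t\dot M_t^\top/(\nu_t+\sigma^2M_t^2)]$. So ML reduces every asymptotic variance by a factor of at least $g_1(1+4\sigma^2\omega^2)$, where $g_1\ge1-\sigma^2$. For the parameter values that Weiß and Zhu (2024a) fitted to their Ecoli counts ($\omega\approx6.3$, $\sigma^2\approx0.114$), this factor exceeds 16.

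**5.3 Example.** The null set in Theorem 5.1 cannot be removed. Assume (B), let $\omega$ be an integer, and let $g_0>b_1$. Put $\alpha=\log g_0/\log b_1<1$ and $\delta_n=n^{-1/(1+\alpha)}$, and choose $j$ with $b_1^j\asymp\delta_n$.

The event that $W_{t-j}\le C$ and $\epsilon_{t-j}=\dots=\epsilon_{t-1}=0$ has probability at least $c\delta_n^\alpha$. On this event, $\nu_t\le C\delta_n$ and $\dot M_t=\nabla\omega+O(j\delta_n)$, where $\nabla\omega$ is the gradient of $a_0/(1-b_1)$. Suppose that $nD(u)\le1$ and $|u^\top\nabla\omega|\ge\delta_n$. Since $|u|=O(n^{-1/2})$, we get $1\ge nD(u)\ge cn\delta_n^\alpha|u^\top\nabla\omega|$. Hence $r_n(\nabla\omega)\le C\delta_n$, and Theorem 4.3(b) gives
$$\hat a_0/(1-\hat b_1)-\omega=O_P\big(n^{-1/(1+\alpha)}\big).$$
This is incompatible with the conclusion of Theorem 5.1. For instance, let $\theta=(2.4,0.4,0.2)^\top$, and let $\epsilon_t$ be uniform on $\{0,1,2\}$. The counts are then bounded, but the error is $O_P(n^{-0.59})$.

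### 5.2 Unbounded Innovations

Without (B), Theorem 4.3(a) loses the factor $K_n\log n$. This loss can be removed by reading off the small innovations from the ML fit. Put $z_l=2l(l+1)/(2l+1)$. Let $\hat\epsilon_t=l$ if $z_{l-1}<X_t/\hat M_t\le z_l$, and $\hat\epsilon_t=0$ if $X_t=0$. For a fixed $k\ge1$, let $\check\theta$ maximize
$$\check L_n(\theta')=\prod_{t:\ \hat\epsilon_t\le k}f_{\hat\epsilon_t}(X_t;\tilde M_t(\theta')).$$

**5.4 Theorem.** Let $\omega>2k+1$. Then $nD(\check\theta-\theta)=O_P(1)$ at every parameter value. If $\kappa>2$, then for almost every $a_0$, with $\mu_k=\sum_{l\le k}lg_l$,
$$(\mu_knV_n)^{1/2}(\check\theta-\theta)\xrightarrow{d}\mathrm N(0,\mathrm{Id}),\qquad2\log\{\check L_n(\check\theta)/\check L_n(\theta)\}\xrightarrow{d}\chi^2_3.$$

**Proof:** We have $|X_t/M_t-\epsilon_t|\le\epsilon_t/\omega$, and $l(1+1/\omega)<z_l<(l+1)(1-1/\omega)$ for $1\le l\le k$. By (3.4), almost surely for large $n$, $\min\{\hat\epsilon_t,k+1\}=\min\{\epsilon_t,k+1\}$ for all $t$.

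The variable $X_t^*=X_t\mathbb 1(\epsilon_t\le k)$ has conditional law $P_{M_t,g^*}$, where $g^*\in\mathcal G_k$ is the pmf of $\epsilon_t^*=\epsilon_t\mathbb 1(\epsilon_t\le k)$. Its likelihood satisfies
$$L_n^*(\theta'):=\prod_tP_{\tilde M_t(\theta'),g^*}(X_t^*)\ \ge\ \check L_n(\theta')\prod_tg^*_{\epsilon_t^*}.$$
By the above separation of the blocks, equality holds whenever $\max_t|\tilde M_t(\theta')/M_t-1|$ is small. In particular, $L_n^*(\check\theta)\ge L_n^*(\theta)$.

The proofs of Theorems 3.2, 4.3(b) and 5.1 now apply to $L_n^*$, with $g'$ frozen at $g^*$. They use only the conditional law of the response, and the absence of gaps in (B) was needed only to estimate $g$. The first of these proofs gives (3.4) for $\check\theta$, so $L_n^*$ and $\check L_n$ are proportional on the relevant neighbourhood. As the blocks are disjoint, the information about $M_t$ is $\mu_k/\nu_t$. $\square$

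An observer of all innovations would have information $1/\nu_t$, and the refit retains the fraction $\mu_k$ of it. For $\mathrm{Poi}(1)$-innovations, $\mu_2\approx0.74$ and $\mu_5\approx0.996$.

## 6 Conclusions and Future Research

We have shown that semi-parametric ML estimation is possible for the binomial INGARCH(1,1)-CMEM, and we have determined the optimal rate at every parameter value. The boundary of finite variance is also a boundary for inference. Beyond it, root-$n$ estimators of the dependence parameters have efficiency zero. Within it, and for bounded innovations, the classical conclusions of likelihood theory hold for almost every intercept, but not for all. These gains come from the block structure of the conditional law. Unlike quasi-ML estimation, they require the operator to be correctly specified.

Several questions remain open. First, for unbounded innovations, we obtained the optimal rate in all directions and asymptotic normality only for the refitted estimator. We do not know whether the ML estimator itself is efficient in this case. Second, the limit distribution for $\kappa\le2$ has not been determined. Third, Theorem 5.1 allows $I_n$ to be of order $n\log n$, but we have not decided whether this happens on a parameter set of positive measure. Finally, higher model orders and the case $\omega\le2$ are not covered.

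## References

Ahmad, A., Francq, C. (2016). Poisson QMLE of count time series models. *J. Time Ser. Anal.* 37, 291–314.

Aknouche, A., Francq, C. (2021). Count and duration time series with equal conditional stochastic and mean orders. *Econometric Theory* 37, 248–280.

Aknouche, A., Francq, C. (2023). Two-stage weighted least squares estimator of the conditional mean of observation-driven time series models. *J. Econometrics* 237, 105174.

Andrews, B., Calder, M., Davis, R.A. (2009). Maximum likelihood estimation for α-stable autoregressive processes. *Ann. Statist.* 37, 1946–1982.

Davis, R.A., Knight, K., Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* 40, 145–180.

Davis, R.A., Liu, H. (2016). Theory and inference for a class of nonlinear models with application to time series of counts. *Statist. Sinica* 26, 1673–1707.

Di Nezza, E., Palatucci, G., Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.* 136, 521–573.

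Drost, F.C., van den Akker, R., Werker, B.J.M. (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR(p) models. *J. R. Stat. Soc. B* 71, 467–485.

Engle, R. (2002). New frontiers for ARCH models. *J. Appl. Econometrics* 17, 425–446.

Ferland, R., Latour, A., Oraichi, D. (2006). Integer-valued GARCH process. *J. Time Ser. Anal.* 27, 923–942.

Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1, 126–166.

Grincevičius, A.K. (1975). One limit distribution for a random walk on the line. *Lithuanian Math. J.* 15, 580–589.

Hall, P., Heyde, C.C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Ibragimov, I.A., Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 207–248.

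Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Liu, T., Yuan, X. (2013). Random rounded integer-valued autoregressive conditional heteroskedastic process. *Statist. Papers* 54, 645–683.

Mikosch, T., Straumann, D. (2006). Stable limits of martingale transforms with application to the estimation of GARCH parameters. *Ann. Statist.* 34, 493–522.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

Weiß, C.H., Zhu, F. (2024a). Conditional-mean multiplicative operator models for count time series. *Comput. Statist. Data Anal.* 191, 107885. arXiv:2212.05831.

Weiß, C.H., Zhu, F. (2024b). Mean-preserving rounding integer-valued ARMA models. arXiv:2402.15772.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* 43, 113–122.
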